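# Muon Converges to Local Minimizers Unless the Batch Size Grows Too Fast: A Sharp Threshold in Nonconvex Hölder-Smooth Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for Muon with diminishing step sizes $\eta_t$ and increasing batch sizes $b_t$ show that the gradient becomes small. They do not say whether Muon reaches a minimizer or a saddle point. We show that this depends on the size of $\eta_t^2b_t$ relative to $\log t$. Let $\eta_t\propto t^{-a}$ with $0<a<1$, and consider an empirical risk with nondegenerate stationary points and nondegenerate sampling noise at its saddles. Suppose that $b_t=t^{\gamma+o(1)}$ with $2a/3<\gamma<2a$, or that $\eta_t^2b_t$ is bounded away from zero and is $o(\log t)$. Then, for every momentum parameter, bounded Muon iterates converge almost surely to a strict local minimizer. The threshold is sharp. For every positive momentum parameter, there is such a risk on which Muon with $\eta_t^2b_t\ge C\log t$ converges to a saddle point with positive probability from every initial state. In particular, this happens with exponentially growing batches.

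## 1 Introduction

### 1.1 Background

Muon (Jordan et al., 2024) trains a weight matrix by orthogonalizing a moving average of mini-batch gradients $G_t$:
$$M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad W_{t+1}=W_t-\eta_t\,\mathsf O(M_t).\tag{1}$$
Here $\beta\in[0,1)$, and $\mathsf O(M)$ is a matrix with orthonormal columns nearest to $M$.

Iiduka (2026) studied (1) for nonconvex empirical risk minimization (ERM) with $\nu$-Hölder gradients and noise of bounded $\mathfrak p$-variance. That paper proves $\liminf_t\|\nabla f(W_t)\|=0$ almost surely under conditions which, for nonincreasing step sizes, amount to
$$\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^{1+\nu}<\infty,\qquad\sum_t\eta_tb_t^{-(\mathfrak p-1)/\mathfrak p}<\infty.\tag{2}$$
Its bounds improve as the batches grow, and its example schedule increases them exponentially; see also Nagashima and Iiduka (2026). Later work established tight complexity bounds under heavy-tailed noise (Zhang and Lin, 2026; Hübler et al., 2026) and last-iterate stationarity (Li and Tan, 2026). These are first-order guarantees.

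### 1.2 Motivation

A stationary point may be a saddle. To go further, Iiduka (2026, Assumption 3.1) assumes that the iterates converge to a local minimizer. For stochastic gradient descent (SGD), avoidance of saddles is a classical theorem (Pemantle, 1990; Brandière and Duflo, 1996; Mertikopoulos et al., 2020). Those proofs use a fixed smooth mean field and persistent noise. Muon with increasing batches has neither, since $\mathsf O$ is discontinuous and the noise that smooths it disappears.

Long et al. (2026) study how Muon's escape from saddles depends on the dimension. Failures of Muon are known for nonsmooth losses (Parshakova et al., 2026), fixed batch sizes (Do et al., 2026), and fixed step sizes (Gonon et al., 2026). We ask which increasing batch sizes make Muon converge to a local minimizer with probability one.

### 1.3 Main results

Throughout, $\eta_t=\eta_0(t+1)^{-a}$ with $\eta_0>0$ and $a\in(0,1)$.

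#### 1.3.1 Convergence below the threshold

Consider the following conditions:

- **(B1)** $b_t=t^{\gamma+o(1)}$ for some $\gamma\in(2a/3,\,2a)$.
- **(B2)** $\liminf_t\eta_t^2b_t>0$ and $\eta_t^2b_t=o(\log t)$.

Under either one, for every $\beta\in[0,1)$, bounded iterates converge almost surely to a strict local minimizer, with an explicit last-iterate rate (Theorem 3.1). The only randomness is that of sampling the data.

The proof changes the sampling weights slightly, which moves the saddle. Under (B1), the change is statistically undetectable, yet monotonicity of $\mathsf O$ drives the original and reweighted runs apart. Comparing two coupled runs is an idea of Jin et al. (2017), and the change-of-measure inequalities are standard.

#### 1.3.2 Trapping above the threshold

For every $\beta\in(0,1)$ and every matrix size $m\times n$ with $n\ge2$ and $m\ge\max\{n,5\}$, we construct a risk with two global minimizers and one saddle. If

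- **(B3)** $\eta_t^2b_t\ge C_*\log t$ for all large $t$,

where $C_*$ depends on the risk and $\beta$, then Muon converges to the saddle with positive probability from every initial state (Theorem 4.1). Escape then requires a large deviation, so the logarithm plays the same role as in simulated annealing (Hajek, 1988). Mini-batch SGD has no such threshold on this risk (Proposition 4.1).

### Notation and definitions

Let $m\ge n\ge2$, $m\ge3$, and $d=mn$. We write $X\bullet Y=\operatorname{Tr}(X^\top Y)$, and $\|\cdot\|$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The smallest singular value is $\sigma_{\min}$, and $\operatorname{skew}(A)=(A-A^\top)/2$.

Let $\mathrm{St}=\{O\in\mathbb R^{m\times n}:O^\top O=I\}$. We fix any Borel selection $\mathsf O(M)\in\operatorname{argmax}_{O\in\mathrm{St}}M\bullet O$ and put $O_t=\mathsf O(M_t)$. The $r$-neighborhood of a set $S$ is $S^r$. The history before batch $t$ is $\mathcal F_t$. A *saddle* is a stationary point whose Hessian has a negative eigenvalue. Positive constants $c,C$ are deterministic and may change between occurrences.

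## 2 Nonconvex Hölder-Smooth ERM

Let $f=\frac1N\sum_{i=1}^Nf_i$ and $G_t=\frac1{b_t}\sum_{j=1}^{b_t}\nabla f_{\xi_{t,j}}(W_t)$.

### 2.1 Assumptions and examples

**Assumption 2.1.** Let $\nu\in(0,1]$ and $\mathfrak p\in(1,2]$.

- **(A1)** Each $f_i$ is bounded below and has a $\nu$-Hölder continuous gradient.
- **(A2)** The indices $\xi_{t,j}$ are independent and uniform on $\{1,\dots,N\}$, and $\frac1N\sum_i\|\nabla f_i(W)-\nabla f(W)\|^{\mathfrak p}\le\sigma^{\mathfrak p}$ for all $W$.
- **(A3)** Near each stationary point $W^\star$ of $f$, every $f_i$ is $C^3$, and $\nabla^2f(W^\star)$ is nonsingular. If $W^\star$ is a saddle, the matrices $\nabla f_i(W^\star)$ span $\mathbb R^{m\times n}$.

Conditions (A1) and (A2) are those of Iiduka (2026) with uniform sampling. Condition (A3) is a nondegeneracy assumption of the kind used for SGD. It makes the stationary points isolated.

**Example 2.1.** Let $H$ be a self-adjoint operator on $\mathbb R^{m\times n}$ with orthonormal eigenvectors $E_1,\dots,E_d$ and eigenvalues $-\lambda_1<0<\lambda_2,\dots,\lambda_d$. Put $w_j=E_j\bullet W$ and
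$$f(W)=\sum_{j=1}^d\lambda_j\sqrt{1+w_j^2}-\lambda_1\log(1+w_1^2),\qquad f_{j,\pm}(W)=f(W)\pm\Lambda\,\psi(W)w_j.$$
Here $\Lambda=\sqrt d\,(1+\sup\|\nabla f\|)$, and $\psi$ is smooth, compactly supported, and equal to $1$ on $\{\|W\|\le4\}$.

The stationary points are the saddle $0$, with Hessian $H$, and the nondegenerate global minimizers $\pm\sqrt3E_1$. All gradients are bounded and Lipschitz, so these $N=2d$ losses satisfy Assumption 2.1 for every $\nu$ and $\mathfrak p$. Moreover, $f$ has bounded sublevel sets and $\liminf_{\|W\|\to\infty}\|\nabla f(W)\|>0$.

### 2.2 Useful properties of orthogonalization and mini-batch gradients

The first three properties below are standard facts about the polar decomposition.

**Proposition 2.1.** Let $O=\mathsf O(M)$ and $O'=\mathsf O(M')$.

1. For every $U\in\mathrm{St}$, we have $M\bullet(O-U)\ge\frac12\sigma_{\min}(M)\|O-U\|^2$. Consequently,
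$$(M-M')\bullet(O-O')\ge\tfrac12\sigma_{\min}(M)\|O-O'\|^2,\qquad\|O-O'\|\le\frac{2\|M-M'\|}{\sigma_{\min}(M)}.$$
2. For every $G$, we have $G\bullet O\ge\|G\|-2\sqrt n\|M-G\|$.
3. $\|\operatorname{skew}(O^\top(M-M'))\|\le\|M'\|\,\|O-O'\|$.
4. If $X$ is uniform on $\{\|X\|\le R\}$ and $\|E\|=1$, then
$$\mathrm P(\sigma_{\min}(X)\le x)\le Cx/R,\qquad\mathrm P\big(\|\operatorname{skew}(\mathsf O(X)^\top E)\|\le x\big)\le C\sqrt x,$$
where $C$ depends only on $m,n$.

*Proof.* Every maximizer satisfies $M=OP$ with $P=(M^\top M)^{1/2}$. Hence
$$M\bullet(O-U)=\tfrac12\operatorname{Tr}\big((O-U)P(O-U)^\top\big).$$
Together with $M'\bullet(O'-O)\ge0$, this gives part 1. Part 2 follows from $M\bullet O\ge\|M\|$ and $\|O\|=\sqrt n$. Part 3 holds because $O^\top M$ and $O'^\top M'$ are symmetric.

If $\sigma_{\min}(X)\le x$, some column of $X$ is within $\sqrt n\,x$ of the span of the others. Fubini's theorem gives the first bound in part 4.

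For the second bound, $U=\mathsf O(X)$ is uniform on $\mathrm{St}$. By invariance, we may take $E$ diagonal with entries $e_1\ge e_2\ge\dots\ge0$, so $e_1\ge n^{-1/2}$. One entry of $\operatorname{skew}(U^\top E)$ is $(e_1U_{12}-e_2U_{21})/2$. Given the first column of $U$, we have $U_{12}=(1-U_{11}^2)^{1/2}\zeta$, where $\zeta$ is a coordinate of a uniform point on the sphere $S^{m-2}$. Since $m\ge3$, an interval of length $x$ contains $\zeta$ with probability at most $C\sqrt x$. Finally, $\mathbb E(1-U_{11}^2)^{-1/4}<\infty$. ∎

**Proposition 2.2.** Suppose that Assumption 2.1 holds.

1. The noise $Z_t=G_t-\nabla f(W_t)$ satisfies $\mathrm P(\|Z_t\|>x\mid\mathcal F_t)\le2d\,e^{-cb_tx^2}$.
2. Let $\bar z$ be a mini-batch gradient of size $b$ at a saddle. Then $\mathrm P(\bar z\in S)\le Cb^{d/2}\operatorname{vol}(S^{1/b})$ for every set $S$.

Thus, in a finite sum, $\mathfrak p$ affects only the constant in the tail bound. This is why the threshold does not depend on it.

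*Proof.* Condition (A2) gives $\|\nabla f_i-\nabla f\|\le N^{1/\mathfrak p}\sigma$. Part 1 is Hoeffding's inequality applied to each entry.

At a saddle, the gradients sum to zero and span the space, so some $d+1$ of them are affinely independent. Condition on which draws fall among these indices and on the values of all other draws. Except with probability $e^{-cb}$, there are $k\ge b/N$ draws of the first kind.

Their count vector is multinomial, and its largest atom is $O(k^{-d/2})$ by Stirling's formula. By affine independence, only boundedly many count vectors place $b\bar z$ in a given unit ball. Thus $\mathrm P(\|\bar z-X\|\le1/b)\le Cb^{-d/2}$ for all $X$. Integrating over $X\in S^{1/b}$ proves part 2. ∎

## 3 Muon below the Threshold

Under (B1), let $r_t=t^{-\gamma/2+\delta}$, where $0<\delta<\gamma/2$. Under (B2) or (B3), let $r_t=t^{-a}\sqrt{\log t}$. In each case, $r_t$ eventually decreases to zero, and
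$$\eta_t+\sqrt{(\log t)/b_t}=O(r_t),\qquad r_t-r_{t+1}=O(r_t/t)=o(\eta_t).$$

### 3.1 Descent property

Near a nondegenerate stationary point, it is convenient to measure descent by the signed square root of the loss.

**Lemma 3.1.** Let $\varphi$ be $C^2$ with bounded Hessian on a ball centered at $0$, possibly of infinite radius. Suppose that $\varphi(0)=0$, $\nabla\varphi(0)=0$, and $\|\nabla\varphi(X)\|\ge\mu\|X\|$ for some $\mu>0$. Put $h=\operatorname{sign}(\varphi)|\varphi|^{1/2}$. Then $|h(X)|\le C\|X\|$. Moreover, if $X$ and $X^+=X-\theta\,\mathsf O(M)$ lie in the ball and $\theta>0$, then
$$\|X\|\ge C\big(\theta+\|M-\nabla\varphi(X)\|\big)\quad\Longrightarrow\quad h(X^+)\le h(X)-c\theta.$$

*Proof.* The first claim is Taylor's theorem. For large $C$, the hypothesis of the second claim gives $\|X^+\|\le2\|X\|$. Proposition 2.1(2) then gives
$$\tfrac12\mu\theta\|X\|\le\varphi(X)-\varphi(X^+)\le\big(h(X)-h(X^+)\big)\big(|h(X)|+|h(X^+)|\big).$$
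The last factor is $O(\|X\|)$. ∎

**Lemma 3.2.** Suppose that Assumption 2.1 and one of (B1)–(B3) hold. Then the following hold almost surely.

1. The sequence $(W_t)$ is bounded if $f$ has bounded sublevel sets and either (2) holds or $\liminf_{\|W\|\to\infty}\|\nabla f(W)\|>0$.
2. If $(W_t)$ is bounded, it converges to a stationary point, and $M_t\to0$.
3. For each stationary point $W^\star$, there is a deterministic $C_0$ such that $W_t\to W^\star$ implies
$$\max\{\|W_t-W^\star\|,\|M_{t-1}\|\}\le C_0r_t\tag{3}$$
for all large $t$.

Part 3 reduces saddle avoidance to escape from a very small ball.

*Proof.* By Proposition 2.2(1) and the Borel–Cantelli lemma, eventually $\|Z_t\|\le Cr_t$. Put $e_t=M_t-\nabla f(W_t)$. The recursion (1), Hölder smoothness, and Proposition 2.1(2) give
$$\|e_t\|\le\beta\|e_{t-1}\|+\|\nabla f(W_t)-\nabla f(W_{t-1})\|+\|Z_t\|,\tag{4}$$
$$f(W_{t+1})\le f(W_t)-\eta_t\big(\|\nabla f(W_t)\|-2\sqrt n\|e_t\|-C\eta_t^\nu\big).\tag{5}$$
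In particular, $e_t\to0$.

*Part 1.* We have $\mathbb E\|Z_t\|\le Cb_t^{-1/2}$. Under (2), inequality (4) therefore gives $\sum_t\eta_t\mathbb E\|e_t\|<\infty$, so (5) bounds $f(W_t)$ from above. Under the alternative hypothesis, (5) shows that every late step taken outside a fixed compact set decreases $f$.

*Part 2.* A closed ball containing the sequence contains finitely many stationary points. If $y$ is not one of their values, the gradient is bounded away from zero near the level $y$ in that ball. By (5), $f(W_t)$ crosses $y$ upward only finitely often. Hence $f(W_t)$ converges.

Since $\sum_t\eta_t=\infty$, inequality (5) also shows that some stationary point $W^\star$ is a limit point. If $W_t\not\to W^\star$, the sequence crosses a small annulus around $W^\star$, free of stationary points, infinitely often. Every late crossing lowers $f$ by a fixed amount, which contradicts the convergence of $f(W_t)$.

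*Part 3.* Take $W^\star=0$ and $f(0)=0$. The gradient is locally Lipschitz, so (4) eventually gives $\|e_t\|\le Cr_t$. Apply Lemma 3.1 to $f$ and write $h_t=h(W_t)$. There are constants $C_1,C_2$ such that, for large $t$:

- if $\|W_t\|\ge C_1r_t$, then $h_{t+1}\le h_t-c\eta_t$;
- otherwise, $|h_t|,|h_{t+1}|\le C_2r_{t+1}$.

If $h_t<-C_2r_t$, the first case applies forever, contradicting $h_t\to0$. Also, $u_t=(h_t-C_2r_t)_+$ satisfies $u_{t+1}\le(u_t-c\eta_t/2)_+$, so it eventually vanishes. Thus $|h_t|\le C_2r_t$ for large $t$.

If $\|W_t\|\ge C_1r_t$, let $t'$ be the first later time with $\|W_{t'}\|<C_1r_t$. The first case applies between these times. Hence $\|W_t-W_{t'}\|\le C(h_t-h_{t'})\le Cr_t$. This bounds $W_t$, and the bound on $e_t$ then bounds $M_t$. ∎

### 3.2 Escape property

**Lemma 3.3.** Let Assumption 2.1 hold, let $W^\star$ be a saddle, and fix $C_0>0$. Suppose that (B1) holds with $\delta$ sufficiently small, or that (B2) holds. For all large $T$ and every state satisfying (3) at time $T$,
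$$\mathrm P\big(\|W_t-W^\star\|>C_0r_T\text{ for some }t\in[T,T+T^a]\ \big|\ \mathcal F_T\big)\ge T^{-(1-a)/2}.$$
With $r_t$ as in (B2), the same holds if eventually $1\le\eta_t^2b_t\le c_*\log t$, for a sufficiently small $c_*>0$.

We call the event in the lemma an *exit*. Both cases use the following reweighting. Take $W^\star=0$, $H=\nabla^2f(0)$, and $z_i=\nabla f_i(0)$. Choose $V$ with $\|V\|=1$ and $HV=-\lambda V$, where $\lambda>0$. The $z_i$ span the space and sum to zero, so there are numbers $v_i$ with
$$\sum_iv_i=0,\qquad\frac1N\sum_iv_iz_i=-HV.$$
For small $\rho\ge0$, let $\pi^\rho_i=(1+\rho v_i)/N$. Sampling from $\pi^\rho$ moves the saddle to approximately $\rho V$. The Kullback–Leibler divergence of $\pi^\rho$ from the uniform law is at most $C\rho^2$.

*Proof of Lemma 3.3 under (B1).*

**Step 1: scales.** Put $\eta=T^{-a}$, $s=T^{-\gamma/2}$, and $\rho=T^{-\varrho}$, where
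$$a/2+\gamma/4<\varrho<\min\{a,\gamma\}.$$
Such a $\varrho$ exists precisely when $2a/3<\gamma<2a$. Then $\rho\le s$, and for some $\kappa>0$,
$$\max\Big\{\frac\eta\rho,\ \frac s{\sqrt\rho},\ \frac{\rho^2}{\eta s}\Big\}\le T^{-\kappa}.\tag{6}$$
In this proof, $x\lesssim y$ means that $x\le T^{C\delta}y$ for all large $T$, with $C$ depending only on $m,n$. Finitely many such exponents occur. We take $\delta$ so small that each is below $\kappa/10$. On $[T,2T]$, the step sizes are comparable to $\eta$ in this sense, and $b_t^{-1/2}$ and $r_T$ are comparable to $s$.

**Step 2: two runs.** Start a second run $(W_t',M_t')$ from the same state, with indices drawn from $\pi^\rho$. Couple the indices in independent pairs whose members differ with probability $O(\rho)$. Let $\mathcal F_t$ now denote the joint history.

Let $\bar z_t$ and $\bar H_t$ be the batch averages of $z_i$ and $\nabla^2f_i(0)$, with primes for the second run. By Bernstein's inequality and $s^2\le\rho$, there is an event $\mathcal G_t$, depending only on the two batches at time $t$ and having probability at least $1-T^{-2}$, on which
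$$\|\bar z_t\|+\|\bar H_t-H\|+\|\bar H_t'-H\|\lesssim s,\qquad\|\bar z_t-\bar z_t'-\rho HV\|\lesssim s\sqrt\rho.$$
Define
$$D_t=W_t-W_t'+\rho V,\qquad q_t=-D_t\bullet HD_t,\qquad T_1=T+\lceil\log^2T\rceil.$$
Since $\|D_{t+1}-D_t\|=O(\eta)$, inequality (6) gives $q_{T_1}\ge\lambda\rho^2/2$.

For $t\in[T_1,2T]$, let $\mathcal A_t\in\mathcal F_t$ be the event that:

- neither run has exited by time $t$;
- $\mathcal G_j$ holds for $T\le j<t$;
- $q_j\ge\lambda\rho^2/8$ for $T_1\le j\le t$.

On $\mathcal A_t$, we have $c\rho\le\|D_t\|\lesssim s$. On $\mathcal A_t\cap\mathcal G_t$, Taylor's theorem gives, for both runs and $T\le j\le t$,
$$\|G_j-\bar z_j-HW_j\|\lesssim s^2.\tag{7}$$
Thus $\|G_j-G_j'-HD_j\|\lesssim T^{-\kappa}\rho$. Sum the momentum recursion, using $\eta\le T^{-\kappa}\rho$ and noting that the initial error has decayed by a factor $\beta^{\log^2T}$. This gives
$$\|M_t\|+\|M_t'\|\lesssim s,\qquad\|M_t-M_t'-HD_t\|\lesssim T^{-\kappa}\rho.\tag{8}$$

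**Step 3: sampling makes orthogonalization strongly monotone.** Put
$$\Gamma_t=(M_t-M_t')\bullet(O_t-O_t')\ge0.$$
We claim that, on $\mathcal A_t$,
$$\mathbb E\big[\|O_t-O_t'\|\mathbf 1_{\mathcal G_t}\mid\mathcal F_t\big]\lesssim\|D_t\|/s,\tag{9}$$
and that, with conditional probability at least $1/2$,
$$\mathcal G_t\text{ holds and }\Gamma_t\gtrsim\|D_t\|^2/s.\tag{10}$$

By (7), $M_t$ is the sum of an $\mathcal F_t$-measurable matrix, the term $(1-\beta)\bar z_t$, and an error $\lesssim s^2$. Proposition 2.2(2) therefore gives, for some $r\lesssim s^2$,
$$\mathrm P(M_t\in S,\ \mathcal G_t\mid\mathcal F_t)\lesssim s^{-d}\operatorname{vol}(S^r).\tag{11}$$
By (8), we may restrict $S$ to a centered ball of radius $\lesssim s$. Proposition 2.1(4) yields
$$\mathrm P(\sigma_{\min}(M_t)\le x,\ \mathcal G_t\mid\mathcal F_t)\lesssim(x+s^2)/s.\tag{12}$$
Proposition 2.1(1) and (8) give $\|O_t-O_t'\|\le C\min\{1,\|D_t\|/\sigma_{\min}(M_t)\}$. Summing (12) over $O(\log T)$ dyadic ranges proves (9), since $\|D_t\|\ge s^2$.

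For (10), put $E=HD_t/\|HD_t\|$ and $\epsilon=T^{-C_1\delta}$. Consider the set of matrices $X$ with
$$\sigma_{\min}(X)>\epsilon s,\qquad\|\operatorname{skew}(\mathsf O(X)^\top E)\|\le\epsilon.$$
On its $r$-neighborhood, the second quantity is at most $\epsilon+2r/(\epsilon s)\le2\epsilon$. By (11) and Proposition 2.1(4), the conditional probability that $\mathcal G_t$ holds and $M_t$ lies in this set is $\lesssim\sqrt\epsilon$.

The exponents implicit in this estimate and in (12) do not depend on $C_1$. Fix $C_1$ large. Then, with conditional probability at least $1/2$, the event $\mathcal G_t$ holds, $\sigma_{\min}(M_t)>\epsilon s$, and $\|\operatorname{skew}(O_t^\top E)\|>\epsilon$. In that case, (8) and Proposition 2.1(3) give $\|O_t-O_t'\|\gtrsim\|D_t\|/s$. Proposition 2.1(1) now gives (10).

**Step 4: the runs separate.** We have $D_{t+1}=D_t-\eta_t(O_t-O_t')$. On $\mathcal A_t\cap\mathcal G_t$, inequalities (6) and (8) imply
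$$q_{t+1}\ge q_t+2\eta_t\Gamma_t-T^{C\delta-\kappa}\eta\rho\,\|O_t-O_t'\|.$$
Put $x_t=\eta\|D_t\|/(s\sqrt{q_t})$. Since $c\rho^2\le q_t\le C\|D_t\|^2$, we have $\eta/s\lesssim x_t\lesssim T^{-\kappa}$. Let $I_t$ be the indicator of (10). By (9) and (10), on $\mathcal A_t\cap\mathcal G_t$,
$$q_{t+1}/q_t\ge1+T^{-C\delta}x_tI_t-y_t,$$
where $0\le y_t\le1/2$ and $\mathbb E[y_t\mathbf 1_{\mathcal G_t}\mid\mathcal F_t]\lesssim T^{-\kappa}x_t$.

For $x\in[0,1]$ and $y\in[0,1/2]$, we have $(1+x-y)^{-1}\le1-x/2+2y$. Hence there is a deterministic $\epsilon_0\gtrsim\eta/s$ such that
$$\mathbb E[\mathbf 1_{\mathcal G_t}/q_{t+1}\mid\mathcal F_t]\le(1-\epsilon_0)/q_t\qquad\text{on }\mathcal A_t.$$
Let $u_t=\mathbb E[\mathbf 1_{\mathcal A_t}/q_t]$ and $p_t=\mathrm P(\mathcal A_t\cap\mathcal G_t\cap\{q_{t+1}<\lambda\rho^2/8\})$. Then
$$u_{t+1}+\frac{8p_t}{\lambda\rho^2}\le(1-\epsilon_0)u_t,\qquad u_{T_1}\le\frac2{\lambda\rho^2}.$$
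It follows that $\sum_tp_t\le1/4$.

Put $T_2=T_1+\lceil\epsilon_0^{-1}\log^2T\rceil$. Then $T_2-T\lesssim s/\eta$, so $T_2\le T+T^a$. Since $q_t\le1$ on $\mathcal A_t$, we have $\mathrm P(\mathcal A_{T_2})\le u_{T_2}=o(1)$. The probability that some $\mathcal G_t$ fails before $T_2$ is also $o(1)$. Therefore, with probability at least $3/4-o(1)$, one of the two runs exits by time $T_2$.

**Step 5: the reweighting is undetectable.** The number of indices drawn by each run is $\lesssim(s/\eta)s^{-2}$. The divergence between the laws of the two index sequences is thus $\lesssim\rho^2/(\eta s)$, which tends to zero by (6). By Pinsker's inequality, the two exit probabilities differ by $o(1)$. Each is therefore at least $1/3$. ∎

*Proof of Lemma 3.3 under (B2).* Put $\eta=\eta_T$, $Y_t=W_t/\eta$, and $R_T=C_0r_T/\eta\asymp\sqrt{\log T}$. Until exit, $\|Y_t\|\le R_T$. We use only $O(R_T)$ steps, so $\eta_t/\eta\in[1/2,1]$.

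Fix $\ell\ge0$. If batch $t$ is drawn from $\pi^{\ell\eta}$, then $G_t/\eta$ has mean $H(Y_t-\ell V)+o(1)$ and variance $O(1/(\eta^2b_t))=O(1)$. By Chebyshev's inequality, the event
$$\|G_t/\eta-H(Y_t-\ell V)\|\le C_1\tag{13}$$
then has probability at least $1/2$ for large $T$, with $C_1$ independent of $\ell$. Use the entropy inequality
$$\mathrm{KL}(\mathrm P'\|\mathrm P)\ge\mathrm P'(A)\log\frac1{\mathrm P(A)}-\log2.$$
It shows that, under uniform sampling, (13) has conditional probability at least
$$\tfrac14\exp(-C\ell^2\eta^2b_t).\tag{14}$$
Call a step satisfying (13) an *$\ell$-step*.

During consecutive $\ell$-steps, put $X_t=Y_t-\ell V$ and $e_t=M_t/\eta-HX_t$. Then $\|e_t\|\le\beta\|e_{t-1}\|+C$. After a number of steps logarithmic in the initial error, $\|e_t\|\le C_2$, and we say that the momentum has *settled*. Apply Lemma 3.1 to $\varphi(X)=\frac12X\bullet HX$. After settling,
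$$\|X_t\|\ge R_0\quad\Longrightarrow\quad h(X_{t+1})\le h(X_t)-c,\tag{15}$$
with $C_2,R_0,c$ independent of $\ell$. Fix $h_0$ larger than the maximum of $|h|$ on $\{\|X\|\le R_0\}$. Once $h(X_t)\le-h_0$, the decrease in (15) continues for as long as the $\ell$-steps do.

Fix a large integer $\ell$, independent of $T$. The following three phases force an exit.

1. Take $0$-steps. Settling takes $O(\log R_T)$ steps. By (15), after $O(R_T)$ further steps either the run has exited or $\|Y_t\|<R_0$.
2. Take $\ell$-steps. Settling takes $O(\log\ell)$ steps, after which $X_t=-\ell V+O(\log\ell)$ and hence $h(X_t)\le-h_0$. After $\ell^2$ more steps, $\varphi(X_t)\le-c^2\ell^4$ and $\|X_t\|=O(\ell^2)$.
3. Take $0$-steps again. After settling, $Y_t$ is within $O(\ell)$ of the last $X_t$ of phase 2. Hence $\varphi(Y_t)\le-c^2\ell^4+O(\ell^3)\le-h_0^2$. By (15), the run exits within $O(R_T)$ more steps.

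By (14), these phases occur with probability at least
$$4^{-O(\sqrt{\log T})}\exp\Big(-C\ell^4\max_{T\le t\le2T}\eta_t^2b_t\Big).$$
This is $T^{-o(1)}$ under (B2). If $1\le\eta_t^2b_t\le c_*\log t$, it is at least $T^{-(1-a)/2}$ for small $c_*$. ∎

### 3.3 Convergence and convergence rate

**Theorem 3.1.** Let Assumption 2.1 hold, let $\beta\in[0,1)$, and suppose that (B1) or (B2) holds. Fix any initial state $(W_0,M_{-1})$. Almost surely on the event that $(W_t)$ is bounded, it converges to a strict local minimizer $W^\star$ of $f$, and
$$\|W_t-W^\star\|+\|\nabla f(W_t)\|=\begin{cases}O(t^{-\gamma/2+\delta})\ \text{ for every }\delta>0&\text{under (B1)},\\O(t^{-a}\sqrt{\log t})&\text{under (B2)}.\end{cases}$$
The boundedness event has probability one under the conditions of Lemma 3.2(1).

For these schedules, the convergence to a local minimizer assumed by Iiduka (2026) therefore follows from (A3) and boundedness.

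*Proof of Theorem 3.1.* Lemma 3.2 gives convergence to a stationary point at the stated rate. Fix a saddle. The interval $[T,2T]$ contains at least $cT^{1-a}$ consecutive blocks of length $\lceil(2T)^a\rceil$. Since $r_t$ decreases, an exit in any block violates (3). By Lemma 3.3, the probability that (3) holds throughout $[T,2T]$ is at most
$$\big(1-(2T)^{-(1-a)/2}\big)^{cT^{1-a}}\longrightarrow0.$$
By Lemma 3.2(3), convergence to this saddle has probability zero. There are countably many saddles, and every other stationary point has a positive definite Hessian. ∎

## 4 Muon above the Threshold

### 4.1 Trapping property

Near a stationary point with Hessian $H$, measuring distances in units of $\eta_t$ leads to the system
$$K_t=\beta K_{t-1}+HY_t+\Xi_t,\qquad Y_{t+1}=Y_t-\mathsf O(K_t)+\Xi_t'.\tag{16}$$
A solution with $\|\Xi_t\|,\|\Xi_t'\|\le\epsilon$ for all $t$ is an *$\epsilon$-orbit*. We call $H$ *trapping* if, for some $\epsilon>0$ and some nonempty open set $\mathcal U$, all $\epsilon$-orbits with $(Y_0,K_{-1})\in\mathcal U$ remain in one bounded set.

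**Lemma 4.1.** Let $\beta\in(0,1)$, $n\ge2$, and $m\ge\max\{n,5\}$. There is a nonsingular self-adjoint trapping operator $H$ with exactly one negative eigenvalue.

We build an attracting cycle of period four. Along it, orthogonalization applies a periodic preconditioner to the last row of the matrix. This preconditioner stabilizes a direction of negative curvature.

*Proof of Lemma 4.1.* Steps 1–3 treat $n=2$. We take $H=H_c\oplus S$, where $H_c$ acts on the first $m-1$ rows and the symmetric $2\times2$ matrix $S$ acts on the last row.

Put $\omega=1+\beta+\beta^2$ and $\tau_*=\beta/(1+\beta^2)<1/2$. Choose $\tau_1,\tau_2\in(0,1)$ with
$$0<\chi:=\omega\Big((1+\beta^2)\frac{\tau_1+\tau_2}2-\beta\Big)<2,\qquad\frac\omega2\sum_{i=1}^2\frac{\tau_i}{1+\tau_i}<\beta.\tag{17}$$
To do so, start from $(\tau_*/2,3\tau_*/2)$. There $\chi=0$, and the second inequality holds by strict concavity, since $\omega\tau_*/(1+\tau_*)=\beta$. Then increase $\tau_2$ slightly.

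**Step 1: the cycle.** Let $J=\operatorname{diag}(1,-1)$ and $\mathcal T=\operatorname{diag}(\tau_1,\tau_2)$. For small $\phi>0$, define $(m-1)\times2$ matrices $U_j$ and positive diagonal matrices $P_j$ by
$$U_1=\begin{pmatrix}I\\0\\0\end{pmatrix},\quad U_2=\begin{pmatrix}\cos\phi\,J\\\sin\phi\,I\\0\end{pmatrix},\quad P_2=(\omega\cos\phi\,I+\beta J)(I-\mathcal T)^{-1},\quad P_1=\mathcal TP_2.$$
Each $U_j$ has orthonormal columns, and the two column spaces intersect only in $0$. Put
$$F_1=\omega U_1P_1+\beta U_2P_2,\qquad F_2=\omega U_2P_2+\beta U_1P_1,\qquad\mathsf G_{jk}=U_j\bullet F_k.$$
The matrix $\mathsf G$ is symmetric, because $P_2-P_1=\omega\cos\phi\,I+\beta J$ gives
$$\mathsf G_{12}-\mathsf G_{21}=\omega\cos\phi\operatorname{Tr}\big(J(P_2-P_1)\big)-\beta\operatorname{Tr}(P_2-P_1)=0.$$
At $\phi=0$, write $P_j=\operatorname{diag}(p_j,p_j')$. In the basis $(1,1),(1,-1)$, the form $\mathsf G$ is then
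$$2\begin{pmatrix}(\omega+\beta)(p_1+p_2)&(\omega-\beta)(p_1-p_2)\\(\omega+\beta)(p_1'-p_2')&(\omega-\beta)(p_1'+p_2')\end{pmatrix}.$$
Its diagonal and determinant are positive. Thus $\mathsf G\succ0$ for small $\phi$.

Let $\Pi$ be the orthogonal projection onto $\{U_1,U_2\}^\perp$, and set
$$H_cX=\sum_{j,k}(\mathsf G^{-1})_{jk}(F_k\bullet X)F_j+\phi\,\Pi X.$$
Then $H_c\succ0$ and $H_cU_j=F_j$. For $\bar Y=-\beta(1+\beta)^{-2}(U_1+U_2)$, we get $H_c\bar Y=-\beta(U_1P_1+U_2P_2)$. Substitution shows that the following is a periodic $0$-orbit of (16), with last row zero.

| $t\bmod4$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $Y_t$ | $\bar Y$ | $\bar Y+U_1$ | $\bar Y$ | $\bar Y+U_2$ |
| $K_t$ | $-\beta U_1P_1$ | $U_1P_1$ | $-\beta U_2P_2$ | $U_2P_2$ |
| $\mathsf O(K_t)$ | $-U_1$ | $U_1$ | $-U_2$ | $U_2$ |

Each $K_t$ has full rank, so $\mathsf O(K)=K(K^\top K)^{-1/2}$ is smooth near the cycle. With $A_t$ its derivative at $K_t$, the linearized system is
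$$k_t=\beta k_{t-1}+Hy_t,\qquad y_{t+1}=y_t-A_tk_t.\tag{18}$$
The last row enters $K^\top K$ only at second order. Hence (18) splits into a system for the first $m-1$ rows and one for the last row.

**Step 2: stability in the first $m-1$ rows.** The operator $A_t$ is the Hessian of the nuclear norm, so it is self-adjoint and positive semidefinite. Differentiating the polar decomposition shows that its kernel is $\{\mathsf O(K_t)B:B=B^\top\}$. For $\phi>0$, these four kernels intersect only in $0$.

At $\phi=0$, each kernel contains $F_1$ and $F_2$. Thus $A_tH_c\to0$ as $\phi\to0$, and the positive semidefinite operators $B_t=H_c^{1/2}A_tH_c^{1/2}/(1-\beta)$ tend to zero. Put
$$v_t=H_c^{1/2}y_t,\quad u_t=(1-\beta)H_c^{-1/2}k_t,\quad e_t=u_t-v_t,\quad g_t=B_tu_t.$$
Then $v_{t+1}=v_t-g_t$ and $e_{t+1}=\beta(e_t+g_t)$. With $\theta=(1-\beta^2)^{-1}$ and $\mathcal V_t=\|v_t\|^2+\theta\|e_t\|^2$,
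$$\mathcal V_{t+1}-\mathcal V_t=-2u_t\bullet g_t-\|e_t\|^2+2\theta\,e_t\bullet g_t+\theta\|g_t\|^2\le-u_t\bullet g_t-\tfrac12\|e_t\|^2.$$
The inequality holds for small $\phi$ because $\|g_t\|^2\le\|B_t\|\,u_t\bullet g_t$. Fix such a $\phi>0$.

If $\mathcal V_t$ does not decrease over a period, then $e_t=g_t=0$ throughout that period. So $v_t$ is constant and lies in every $\ker B_t$, which forces $v_t=0$. The period map is therefore a strict contraction.

**Step 3: stability in the last row.** Write the last row as a column vector. There $A_t$ runs through $P_1^{-1}/\beta,\ P_1^{-1},\ P_2^{-1}/\beta,\ P_2^{-1}$. For invertible $S$, system (18) is equivalent to
$$k_{t+1}+(SA_t-(1+\beta)I)k_t+\beta k_{t-1}=0.\tag{19}$$
Put $Q_j=SP_j^{-1}$, and let $\mathcal M$ be the four-step map of (19). For any $l\times l$ coefficients $Q_1,Q_2$,
$$\det(I-\mathcal M)=(-\beta^{-2})^l\det\big(Q_1Q_2-\beta(Q_1+Q_2)\big)\det\big((Q_1-\omega I)(Q_2-\omega I)-\beta^2I\big).\tag{20}$$

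To verify this, let $L_0,\dots,L_3$ be the left sides of (19), with indices taken modulo $4$. Block elimination shows that the map $(k_t)\mapsto(L_t)$ has determinant $(-1)^l\det(I-\mathcal M)$. The sign comes from the cyclic shift of the rows. With $x_1=k_0+\beta k_1$ and $x_2=k_2+\beta k_3$,
$$L_0+L_1=(Q_1/\beta-I)x_1+x_2,\qquad L_2+L_3=x_1+(Q_2/\beta-I)x_2.$$
When $x_1=x_2=0$,
$$L_1=(Q_1-\omega I)k_1-\beta k_3,\qquad L_3=-\beta k_1+(Q_2-\omega I)k_3.$$
This block triangular form gives (20).

Choose $w\in\mathbb R^2$ with $w_i^2=\omega(P_1)_{ii}/2$, and first consider (19) with $S=ww^\top$. On the quotient by $\mathbb Rw$, the eigenvalues of $\mathcal M$ are $1$ and $\beta^4$. On $\mathbb Rw$, the matrices $Q_1$ and $Q_2$ act as the scalars $\omega$ and $\omega(\tau_1+\tau_2)/2$. For this scalar system, $\det\mathcal M=\beta^4$, and (20) gives $\det(I-\mathcal M)=\chi\in(0,2)$. Thus $|\operatorname{Tr}\mathcal M|<1+\beta^4$, and both of its eigenvalues lie in the open unit disk.

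Now take $S=ww^\top-\iota I$ with small $\iota>0$, so that $\det S<0$. Three eigenvalues of $\mathcal M$ remain in the disk, and the fourth is real and close to $1$. It is less than $1$ if $\det(I-\mathcal M)>0$, which we now check.

The last determinant in (20) is close to $-\beta^2(\omega^2-\beta^2)<0$. For the first, use
$$Q_1Q_2-\beta(Q_1+Q_2)=SP_1^{-1}\big(S-\beta(P_1+P_2)\big)P_2^{-1}.$$
The second inequality in (17) says that $w^\top(P_1+P_2)^{-1}w<\beta$. Hence the $2\times2$ matrix $S-\beta(P_1+P_2)$ is negative definite and has positive determinant. The first determinant in (20) is therefore negative too, and $\det(I-\mathcal M)>0$.

By Steps 2 and 3, the four-step map of (16) is a contraction near the cycle in a suitable norm. The errors in an $\epsilon$-orbit change this map by $O(\epsilon)$. So, for small $\epsilon$, orbits that start near the cycle follow it with any prescribed accuracy. This proves the lemma for $n=2$.

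**Step 4: more columns.** Write $Y=[\hat Y,\tilde Y]$, where $\hat Y$ has two columns. Let $H$ act on $\hat Y$ as above and on $\tilde Y$ as multiplication by a small $\vartheta>0$. Write $K_t=[\hat K_t,\vartheta\tilde K_t]$ and $\mathsf O(K_t)=[\hat O_t,\tilde O_t]$. Take $\epsilon\le\vartheta$, and start with $\|\tilde Y_0\|,\|\tilde K_{-1}\|<1$. Since the steps are bounded, $\|(1-\beta)\tilde K_t-\tilde Y_t\|\le C$. Constants in this step do not depend on $\vartheta$.

Comparing $\mathsf O(K_t)$ with any completion of $\mathsf O(\hat K_t)$ to an element of $\mathrm{St}$, Proposition 2.1(1) gives
$$\sigma_{\min}(\hat K_t)\,\|\hat O_t-\mathsf O(\hat K_t)\|^2\le4\sqrt n\,\vartheta\|\tilde K_t\|.\tag{21}$$
Given $\hat O_t$, the matrix $\tilde O_t$ is optimal among those with orthonormal columns in the range of $\Pi_t=I-\hat O_t\hat O_t^\top$. Hence $\tilde K_t\bullet\tilde O_t\ge\|\Pi_t\tilde K_t\|$, and so $\tilde Y_t\bullet\tilde O_t\ge\|\Pi_t\tilde Y_t\|-C$.

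Suppose that $\hat O_t$ follows the cycle closely. The column spaces of $U_1$ and $U_2$ intersect only in $0$, so $\sum_{j=0}^3\|\Pi_{t+j}X\|\ge c\|X\|$ for every $X$. For small $\epsilon$, it follows that
$$\|\tilde Y_{t+4}\|^2\le\|\tilde Y_t\|^2-c\|\tilde Y_t\|+C.$$
Thus $\tilde Y_t$ and $\tilde K_t$ are bounded by a constant up to and including the first time at which $\hat O_t$ fails to follow the cycle. Up to that time, (21) makes $(\hat Y_t,\hat K_t)$ an $(\epsilon+C\sqrt\vartheta)$-orbit of the two-column system. For small $\vartheta$ and a start near the cycle, Step 3 and (21) show that no such time exists. ∎

### 4.2 Convergence to a saddle

**Theorem 4.1.** Let $\beta\in(0,1)$, $n\ge2$, and $m\ge\max\{n,5\}$. Consider Example 2.1 with $H$ from Lemma 4.1. There is a constant $C_*$ such that, under (B3), for every $\eta_0>0$, every $a\in(0,1)$, and every initial state $(W_0,M_{-1})$, Muon converges to the saddle $0$ with positive probability.

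Suppose that $\eta_t^2b_t\sim c\log t$ on this risk. For small $c$, the last assertion of Lemma 3.3 and the proof of Theorem 3.1 give almost sure convergence to a global minimizer. For $c>C_*$, this fails. The threshold $\eta_t^{-2}\log t$ is therefore exact up to a constant factor.

*Proof of Theorem 4.1.* Let $\epsilon$ and $\mathcal U$ be given by the trapping property. Put $Y_t=W_t/\eta_t$ and $K_t=M_t/((1-\beta)\eta_t)$.

**Staying in the trap.** Since $\eta_t/\eta_{t+1}\to1$, these variables satisfy (16) with $\Xi_t=Z_t/\eta_t+o(1)$ and $\Xi_t'=o(1)$, uniformly on bounded sets. Suppose that $(Y_T,K_{T-1})\in\mathcal U$ for a large $T$, and that $\|Z_t\|\le\epsilon\eta_t/2$ for all $t\ge T$. By induction, the sequence is an $\epsilon$-orbit and stays bounded. Hence $W_t=O(\eta_t)\to0$.

For large $C_*$, Proposition 2.2(1) bounds the conditional probability of violating the noise condition by $2d\sum_{t\ge T}t^{-2}$. It remains to enter $\mathcal U$ at a late time with positive probability.

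**Entering the trap.** We first note that, for each $R$, there is a $k$ such that every matrix of norm at most $R$ is a sum of $k$ elements of $\mathrm{St}$. Indeed, by Proposition 2.1(4), no nonzero matrix is orthogonal to all tangent spaces of $\mathrm{St}$. So the sum map $\mathrm{St}^d\to\mathbb R^{m\times n}$ is a submersion somewhere. Since $\mathrm{St}=-\mathrm{St}$, the sums of $2d$ elements cover a ball around $0$, and repeated sums cover any ball.

By Lemma 3.2, for large $T$ there is positive probability that $\|W_T\|\le2$ and $\|M_{T-1}\|\le(1-\beta)/2$. On $\{\|W\|<4\}$, the convex hull of the sample gradients contains the unit ball. Each point of that hull is within $O(1/b_t)$ of a possible batch average.

We can therefore prescribe, with positive conditional probability, any $M_t$ of norm at most $(1-\beta)/3$, up to an error $O(1/b_t)=o(\eta_t)$. In particular, we can prescribe $O_t$ up to $o(1)$.

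Choose $(Y^*,K^*)\in\mathcal U$ with $K^*$ of full rank, and proceed as follows.

1. Prescribe $O_t=\mathsf O(W_t)+o(1)$. While $\|W_t\|\ge2n\eta_t$, this lowers $\|W_t\|$ by at least $\eta_t/4$. After finitely many steps, $\|Y_t\|\le2n$.
2. Use a bounded number of steps to reach $Y_t=Y^*+\mathsf O(K^*)+o(1)$.
3. Prescribe $K_t=K^*+o(1)$.

Then $(Y_{t+1},K_t)\in\mathcal U$. This finite sequence of batches has positive probability. ∎

### 4.3 Comparisons with mini-batch SGD and Muon without momentum

**Proposition 4.1.**

1. In Example 2.1, let $L$ be a common Lipschitz constant of the sample gradients, and let $\eta_0<1/L$. For every batch schedule and almost every $W_0$, mini-batch SGD converges to the saddle with probability zero.
2. If $\beta=0$, no self-adjoint $H$ with a negative eigenvalue is trapping.

Thus the trap above needs both orthogonalization and momentum. The energy used for part 2 is the one behind the period-two theorem for symmetric threshold networks (Goles and Olivos, 1980).

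*Proof of Proposition 4.1.* For part 1, fix all batches. While two SGD runs stay in a small ball around $0$, the difference of their $E_1$-coordinates grows by a factor of at least $1+\eta_t\lambda_1/2$ per step. Since $\sum_t\eta_t=\infty$, the points $W_T$ whose future stays in that ball lie in a hyperplane. Every SGD step is a diffeomorphism, so the corresponding initial points form a null set. Take the union over $T$ and apply Fubini's theorem.

For part 2, let $\mathcal E(Y)=Y\bullet HY-\|HY\|_*$. If $Y^+=Y-\mathsf O(HY)$, then
$$\mathcal E(Y)=Y\bullet HY^+=Y^+\bullet HY^++\mathsf O(HY)\bullet HY^+\ge\mathcal E(Y^+).$$
Let $HV=-\lambda V$ with $\lambda>0$ and $\|V\|=1$. By convexity of the nuclear norm,
$$\min_\pm\mathcal E(Y^+\pm\epsilon V)\le\mathcal E(Y^+)-\lambda\epsilon^2.$$
So from every state there is an $\epsilon$-orbit along which $\mathcal E\to-\infty$. Such an orbit is unbounded. ∎

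## 5 Conclusion

Increasing the batch size improves first-order bounds for Muon, but it also removes the noise that carries Muon away from saddles. Under (B1) or (B2), sampling noise is enough for almost sure convergence to a strict local minimizer. Above a constant multiple of $\eta_t^{-2}\log t$, momentum and orthogonalization can hold the iterates at a saddle forever.

Our results concern exact orthogonalization and nondegenerate stationary points, and the probability in Theorem 4.1 may be small. Three cases remain open: $\gamma\le2a/3$, schedules for which $\eta_t^2b_t$ tends to zero more slowly than every power of $t$, and saddle avoidance for $\beta=0$ above the threshold.

## Appendix A. Examples of $(\eta_t)$ and $(b_t)$

Let $\eta_t=\eta_0(t+1)^{-a}$. Under the hypotheses of Theorems 3.1 and 4.1, the outcomes are as follows.

| Order of $b_t$ | Condition | Outcome |
|---|---|---|
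| $t^\gamma$ with $2a/3<\gamma<2a$ | (B1) | local minimizer almost surely |
| $t^{2a}\log^\alpha t$ with $0\le\alpha<1$ | (B2) | local minimizer almost surely |
| $t^{2a}\log t$ | threshold | on the risk of Theorem 4.1, depends on the constant |
| $t^{2a}\log^\alpha t$ with $\alpha>1$, or faster | (B3) | may converge to a saddle |

If $b_t\asymp t^\gamma$ satisfies (2), then $\gamma>2(1-a)$. For $a\le3/4$, this implies $\gamma>2a/3$. The table therefore covers every polynomial batch schedule satisfying (2) with $a\le3/4$. Exponentially growing batches belong to the last row for every $a$.
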